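# ON THE WORST-CASE COST OF FINDING THE EIGENVALUE NEAREST A SHIFT IN LARGE EIGENPROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue of a large non-Hermitian matrix nearest a shift $\tau$ is usually found by an outer iteration, each step of which calls an inner Krylov iteration. One might hope that a method that keeps what the inner iterations learn would cost much less than the product of the two iteration counts. We show that in the worst case this is impossible. Let $A$ be a complex matrix of order $n$ with $\|A-\tau I\|\le1$, accessible only through products of $A$ and $A^{\mathrm H}$ with vectors. We seek the nearest eigenvalue within a radius $R$ of $\tau$, with backward error $\epsilon$ and forward tolerance $\gamma$. If $\epsilon\le\gamma\le cR$, $R\le c$, and $n\ge\epsilon^{-C}$, for suitable absolute constants $c$ and $C$, then on the order of $R\log n/(\gamma\epsilon)$ products are necessary and sufficient for randomized algorithms in exact arithmetic. If the smallest singular value of $A-\tau I$ is known to be at least $\sigma$, where $\epsilon\le\sigma\le cR$, the count becomes $R\log n/(\gamma\sigma)$, to within a factor of order $\log(2\sigma/\epsilon)$.

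**Key words.** interior eigenvalue, inner–outer iteration, smallest singular value, matrix–vector complexity, large eigenproblem.

**AMS subject classifications.** 65F15, 65Y20, 68Q17.

## 1. Introduction.

Our subject is the following familiar way of finding the eigenvalue of a large matrix $A$ nearest a shift $\tau$. Starting from a vector $v$, one repeats two steps:

$$\begin{array}{ll}1.&\text{Solve }(A-\tau I)w=v\text{ by an inner Krylov iteration.}\\2.&\text{Use }w\text{ to improve the approximate eigenvalue and to choose a new }v.\end{array}\tag{1.1}$$

The work is the number of outer steps times the number of inner steps.

O'Leary and Stewart [13] pointed out that schemes of this kind throw away nearly everything the inner iteration computes. They proposed to replace the linear solve by the computation of the smallest, or inferior, singular triplet of $A-\tau I$ by Golub–Kahan–Lanczos (GKL) bidiagonalization [9], and to keep the Krylov vectors for later use. They proved that the underlying iteration converges locally and quadratically to a simple eigenvalue, and left the large-scale method as a project. Behind the project is a question that does not depend on its details. How much can be saved by a method that uses both $A$ and $A^{\mathrm H}$, changes its shifts freely, and forgets nothing?

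To make the question precise, shift and scale so that $\tau=0$ and $\|A\|\le1$. Write $d(A)$ for the smallest modulus of an eigenvalue of $A$. We are given a search radius $R$, a tolerance $\gamma$, and a backward error $\epsilon$. An answer is either a number $z$ or the word *none*. It is *acceptable* if there is a matrix $\tilde A$ with $\|\tilde A-A\|\le\epsilon$ for which the corresponding statement below is true:

$$\begin{array}{ll}\textit{none}:&d(\tilde A)>R;\\ z:&\tilde A\text{ has an eigenvalue }\lambda\text{ with }|z-\lambda|\le\gamma\text{ and }|\lambda|\le d(\tilde A)+\gamma.\end{array}\tag{1.2}$$

An algorithm may form products $Av$ and $A^{\mathrm H}v$, choosing the vectors by any measurable, adaptive, randomized rule. Arithmetic is exact, and storage and all other computations are free. The algorithm *solves* (1.2) on a class of matrices if for each member it returns an acceptable answer with probability at least $2/3$. Its cost is the largest number of products it uses.

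We will show that if $\epsilon\le\gamma\le cR$, $R\le c$, and $n\ge\epsilon^{-C}$, the least possible cost for complex matrices of order $n$ is, to within a constant factor,

$$\frac{R\log n}{\gamma}\times\frac1\epsilon.\tag{1.3}$$

This cost is attained by a method of the form (1.1) that discards its inner vectors, and the two factors are its outer and inner iteration counts. Thus in this range no way of reusing information gains more than a constant factor in the worst case. If $\sigma_{\min}(A)\ge\sigma$, where $\epsilon\le\sigma\le cR$, the second factor becomes $1/\sigma$ in the lower bound and $\log(2\sigma/\epsilon)/\sigma$ in the upper bound.

For fixed $R$ and $\gamma=\epsilon$, the cost (1.3) is $\epsilon^{-2}\log n$, and the lower bound applies even if only $|z|$ is wanted. By contrast, $O(\epsilon^{-1}\log n)$ products give $d(A)$ when $A$ is normal, since $d(A)$ is then the inferior singular value [11]. The same number gives the *largest* modulus of an eigenvalue of a general matrix in a similar mixed sense (see [14] and [1, §3.5]). The extra factor therefore comes from the combination of nonnormality and an interior shift.

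There is a large literature on how accurately inner systems must be solved in particular methods (e.g., [10]). The closest lower bounds for arbitrary algorithms concern symmetric eigenproblems and single linear systems. Simchowitz, El Alaoui, and Recht [15] treat dominant eigenvectors by planting them in a Gaussian matrix. Braverman, Hazan, Simchowitz, and Woodworth [4] exploit the fact that the unexplored part of a Wishart matrix keeps its form. We borrow both ideas. Dereziński, Epperly, and Meyer [6], building on [5], show that the cost of a general linear system is proportional to its condition number. This prices one inner iteration, but it does not show that successive inner iterations must be paid for separately. That is the main contribution of the present paper. Our upper bound is largely assembled from known ideas: backward error solvers based on the normal equations [7], Gaussian regularization [3], and the use of powers of a resolvent to measure distance to the spectrum [2].

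The upper bound is proved in §2. In §3 we show that it is expensive to search for a null vector hidden in one of several known subspaces, and in §4 we turn this search into an eigenproblem. The results are discussed in §5, and two lemmas on random matrices are proved in an appendix. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $X^\dagger$ for the pseudo-inverse. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. Gaussian variables are complex, and standard ones have variance one.

## 2. An inner–outer method.

We use an inner iteration that is a fixed linear operator. This operator is the exact inverse of one matrix near $A$, so errors do not accumulate over the outer steps.

**THEOREM 2.1.** *Let $0<\epsilon\le\gamma\le R\le1$. Problem (1.2) can be solved for all $A$ of order $n$ with $\|A\|\le1$ at a cost of*
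$$C\,\frac{R\log(2n/\epsilon)}{\gamma\epsilon}.$$
*If in addition $\sigma_{\min}(A)\ge\sigma$ for a given $\sigma\in[\epsilon,1]$, it can be solved at a cost of*
$$C\,\frac{R\log(2n/\epsilon)\log(2\sigma/\epsilon)}{\gamma\sigma}.$$

*Proof.* If no $\sigma$ is given, we first estimate the inferior singular value. With a random start and probability $0.99$, the Lanczos method finds the largest eigenvalue of a positive definite matrix to relative error $\xi$ in $O(\xi^{-1/2}\log 2n)$ steps [11]. Applied to $2I-A^{\mathrm H}A$, it gives in $O(\epsilon^{-1}\log2n)$ products a unit vector $v$ with $\|Av\|^2\le\sigma_{\min}(A)^2+\epsilon^2/2$. If $\|Av\|\le\epsilon$, the answer $z=0$ is acceptable, with $\tilde A=A-Avv^{\mathrm H}$. Otherwise we may take $\sigma=\epsilon/2$. Hence we assume that $\sigma_{\min}(A)\ge\sigma\ge\epsilon/2$.

Let $q$ be the least odd integer with $q\ge2/\sigma$, and let $h$ be the least integer with $4^h\ge6\sigma/\epsilon$. With $T_q$ the Chebyshev polynomial, define polynomials $r$ and $g$ by
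$$r(x)=\left(\frac{T_q(x)}{qx}\right)^{2h}=1-x^2g(x^2).$$
On $[\sigma,1]$ we have $0\le r(x)\le4^{-h}\sigma/x$. The matrix $A^{\mathrm H}g(AA^{\mathrm H})$ is the inverse of the matrix $\hat A$ obtained from $A$ by replacing each singular value $x$ with $x/(1-r(x))$. Thus
$$\|\hat A-A\|\le\epsilon/4,\qquad\|\hat A^{-1}\|\le1/\sigma,$$
and $\hat A^{-1}$ can be applied with $O(\sigma^{-1}\log(4\sigma/\epsilon))$ products.

Next let $\Phi$ have independent Gaussian entries of variance $1/n$, and set
$$\tilde A^{-1}=\hat A^{-1}+\frac{\epsilon}{100\sqrt n}\,\Phi .$$
With probability $0.99$ we have $\|\Phi\|\le10\sqrt n$, and then $\|\tilde A-A\|\le\epsilon/2$. It is shown in [3] that if $\|X\|\le1$ and $0<t<1$, the squared condition numbers of the eigenvalues of $X+t\Phi$ in an open set $\mathcal D$ have expected sum at most $n^2\operatorname{area}(\mathcal D)/(\pi t^2)$. Taking $X=\sigma\hat A^{-1}$, we find that, except for a further probability $0.01$, the eigenvalues $\lambda_i$ of $\tilde A$ are simple and their spectral projectors satisfy $\|P_i\|\le(2n/\epsilon)^C$.

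A standard Gaussian vector $b$ satisfies $\|b\|\le10\sqrt n$ and $\|P_ib\|\ge\|P_i\|/(10\sqrt n)$ for all $i$ with probability $0.98$. Consequently, for a known $\kappa=(2n/\epsilon)^C$ and every polynomial $f$ in $1/\lambda$,
$$\kappa^{-1}\max_i|f(\lambda_i)|\le\|f(\tilde A)b\|\le\kappa\max_i|f(\lambda_i)|.\tag{2.1}$$

Put $p=\lceil8R/\gamma\rceil$, $l=\lceil10\log\kappa\rceil$, and $f_z(\lambda)=p^{-1}\sum_{j=0}^{p-1}(z/\lambda)^j$. The outer iteration is as follows.

$$\begin{array}{ll}1.&\text{Compute }\tilde A^{-j}b\text{ for }j=1,\dots,pl.\\2.&\text{Set }t=(\kappa\|\tilde A^{-pl}b\|)^{-1/(pl)}.\text{ If }t>R,\text{ answer }\textit{none}.\\3.&\text{Among }100p\text{ equally spaced points }z\text{ with }|z|=t,\\&\text{return one that maximizes }\|f_z(\tilde A)^lb\|.\end{array}\tag{2.2}$$

Only the first step needs products, and their number is as stated.

By (2.1), $(1-\frac1{5p})d(\tilde A)\le t\le d(\tilde A)$, which justifies the second step. If $\lambda_1$ has the smallest modulus, some grid point has $|1-z/\lambda_1|\le1/(4p)$ and hence $|f_z(\lambda_1)|\ge3/4$. By (2.1) again, the returned point satisfies $|f_z(\lambda)|\ge\frac34e^{-1/5}>\frac12$ for some eigenvalue $\lambda$. Since $|z/\lambda|\le1$, summing the geometric series gives $|1-z/\lambda|\le4/p$. Therefore $|\lambda|\le2t\le2R$ and $|\lambda-z|\le8R/p\le\gamma$. Finally, $|\lambda|\le t+\gamma\le d(\tilde A)+\gamma$. $\square$

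## 3. The cost of finding a hidden null vector.

Let $L\ge2$ and $1/\delta\ge8$ be integers, and let $N$ be a multiple of $1/\delta$ with
$$L/\delta\le N^{1/1000}.\tag{3.1}$$
We take $N$ to be larger than a suitable absolute constant, and $o(1)$ refers to $N\to\infty$, uniformly under (3.1). Put $s=\delta N$ and $m=4s$, and let $E$ consist of the first $m$ columns of the identity of order $N$.

The hiding places come from the following lemma, which is proved in the appendix. Its point is that the right-hand side does not contain $L$.

**LEMMA 3.1.** *There are Hermitian unitary matrices $Z_1,\dots,Z_L$ of order $m$ and trace zero such that*
$$\sum_{\theta=1}^L\|XZ_\theta Y\|_{\mathrm F}^2\le C\left(\|X\|_{\mathrm F}^2\|Y\|^2+\|X\|^2\|Y\|_{\mathrm F}^2\right)$$
*for all conforming $X$ and $Y$ of rank at most $m/L$.*

Fix these matrices and set
$$\Pi_\theta=\tfrac12(I+Z_\theta),\qquad\Sigma_\theta=I+EZ_\theta E^{\mathrm H}=\operatorname{diag}(2\Pi_\theta,I).$$
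We define distributions for an $(N-s)\times N$ matrix $M$. Under $\mathbb P_0$ its entries are independent Gaussians of variance $1/N$. Under $\mathbb P_\theta$, where $1\le\theta\le L$, we draw a standard Gaussian $v\in\mathbf C^N$, put $u=\Sigma_\theta^{1/2}v$, and set
$$M=M'(I-uu^{\mathrm H}/\|u\|^2),$$
with $M'$ drawn independently from $\mathbb P_0$. Thus, given $u$, the matrix $M$ is Gaussian conditioned on $Mu=0$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_1,\dots,\mathbb P_L$.

Bidiagonalization can test one value of $\theta$ in $O(\delta^{-1}\log N)$ steps. The next theorem says that testing all of them is $L$ times as expensive.

**THEOREM 3.2.** *Suppose an algorithm forms at most $k\le cL\delta^{-1}\log N$ products with each of $M$ and $M^{\mathrm H}$. Then every event $\mathcal E$ determined by its output satisfies*
$$\bar{\mathbb P}(\mathcal E)\ge0.98\,\mathbb P_0(\mathcal E)-o(1).$$

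The proof occupies the rest of the section. We may fix the random choices of the algorithm. By orthogonalizing and adding dummy products, we may assume that it computes
$$Mq_1,\ M^{\mathrm H}p_1,\ \dots,\ Mq_k,\ M^{\mathrm H}p_k$$
in this order, where $Q_j=(q_1\cdots q_j)$ and $P_j=(p_1\cdots p_j)$ have orthonormal columns. We call this list the *transcript*. Note that $k\le N^{1/100}$. Define
$$w_j=(I-P_{j-1}P_{j-1}^{\mathrm H})Mq_j,\qquad b_j=Q_jQ_j^{\mathrm H}M^{\mathrm H}p_j,\qquad g_j=M^{\mathrm H}p_j-b_j.$$
The vector $b_j=Q_j(MQ_j)^{\mathrm H}p_j$ is known before $M^{\mathrm H}p_j$ is formed, so the new information is in $w_j$ and $g_j$. Let $Q,P,W,B,G$ be the matrices of all $k$ such columns. Since $w_i^{\mathrm H}p_j$ equals $q_i^{\mathrm H}M^{\mathrm H}p_j$ for $i\le j$ and zero otherwise,
$$B=QW^{\mathrm H}P,\qquad M^{\mathrm H}P=G+B.\tag{3.2}$$

Under $\mathbb P_0$ the unexplored block of $M$ remains Gaussian after each product. Hence, given the past, $w_j$ and $g_j$ are centered Gaussians with covariances $(I-P_{j-1}P_{j-1}^{\mathrm H})/N$ and $(I-Q_jQ_j^{\mathrm H})/N$. Let $S$ be any of $I$, $EE^{\mathrm H}$, and the $EZ_\theta E^{\mathrm H}$, and let "up" denote the upper triangular part, including the diagonal. Conditioning on the past shows that every entry of
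$$W^{\mathrm H}W-(1-\delta)I,\qquad G^{\mathrm H}SG-\frac{\operatorname{tr}S}{N}I,\qquad\operatorname{up}(B^{\mathrm H}SG)\tag{3.3}$$
has mean square $O(1/N)$. Call the transcript *regular* if all the matrices (3.3) have Frobenius norm at most $\eta=N^{-2/5}$. By Markov's inequality, the $\mathbb P_0$-probability that it is not regular is $O(Lk^2N^{-1/5})=o(1)$.

The progress of the algorithm on the $\theta$th subspace will be measured by the inverse of
$$J_\theta=(G+B)^{\mathrm H}\Sigma_\theta G.$$

**LEMMA 3.3.** *For every regular transcript, at least $0.99L$ values of $\theta$ satisfy $\|J_\theta^{-1}\|\le N^{1/100}$.*

*Proof.* Put $K=B^{\mathrm H}G$, $Y=E^{\mathrm H}G$, and $X=(I+K)^{-1}B^{\mathrm H}E$. By (3.2) and regularity,
$$\|B\|^2\le1-\delta+\eta,\qquad\|K\|^2\le1-\delta/2,\qquad\|(I+K)^{-1}\|\le4/\delta,\qquad\|Y\|^2\le5\delta.$$

We first bound $X$. For $y\in\mathbf C^k$ write $By=GK^{\mathrm H}y+e$. Since $K^{\mathrm H}y=G^{\mathrm H}By$,
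$$\|e\|^2=\|By\|^2-2\|K^{\mathrm H}y\|^2+\|GK^{\mathrm H}y\|^2\le\|y\|^2-\|K^{\mathrm H}y\|^2.$$
It follows that
$$\|E^{\mathrm H}By\|^2\le10\delta\|y\|^2+2\|e\|^2\le22\,y^{\mathrm H}(I-KK^{\mathrm H})y.$$
Hence, in the semidefinite order,
$$XX^{\mathrm H}\preceq22\,(I+K)^{-1}(I-KK^{\mathrm H})(I+K)^{-\mathrm H}=22\left[(I+K)^{-1}+(I+K)^{-\mathrm H}-I\right].$$
Now $K$ is within $\eta$ of a strictly lower triangular matrix, so that $\operatorname{tr}(I+K)^{-1}=k+O(k\eta/\delta^2)$. Taking norms and traces, we get
$$\|X\|^2\le C/\delta,\qquad\|X\|_{\mathrm F}^2\le Ck.\tag{3.4}$$
These bounds express the cost of the inner iteration: only $O(\delta k)$ singular values of $X$ can be of the largest possible order $\delta^{-1/2}$.

Next put $T_\theta=XZ_\theta Y$. Then $\|T_\theta\|\le C$, and because $\operatorname{tr}\Sigma_\theta=N$,
$$J_\theta=(I+K)(I+T_\theta)+O(\eta).\tag{3.5}$$
Since $k\le m/L$, Lemma 3.1 and (3.4) give
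$$\sum_\theta\|T_\theta^2\|_{\mathrm F}^2\le5\delta\sum_\theta\|XZ_\theta(YX)\|_{\mathrm F}^2\le C\delta\,\|Y\|^2\|X\|^2\|X\|_{\mathrm F}^2\le C\delta k.$$
If the constant in Theorem 3.2 is small enough, at least $0.99L$ values of $\theta$ therefore satisfy $\|T_\theta^2\|_{\mathrm F}^2\le\frac1{100}\log N$. Fix one of them. By regularity, $T_\theta=(I+K)^{-1}B^{\mathrm H}EZ_\theta E^{\mathrm H}G$ is within $O(\eta/\delta^2)$ of a strictly lower triangular matrix $T$, and $\|T^2\|_{\mathrm F}^2\le\frac1{100}\log N+1$.

We finish with a case of Carleman's resolvent inequality. The squared singular values $\alpha_i$ of the unit triangular matrix $I-T^2$ have product $1$ and sum $k+\|T^2\|_{\mathrm F}^2$. Thus the nonnegative numbers $\alpha_i-1-\log\alpha_i$ add up to $\|T^2\|_{\mathrm F}^2$, and
$$\|(I-T^2)^{-1}\|\le\exp\tfrac12(1+\|T^2\|_{\mathrm F}^2)\le eN^{1/200}.$$
Since $(I+T)^{-1}=(I-T)(I-T^2)^{-1}$, equation (3.5) yields $\|J_\theta^{-1}\|\le CN^{1/200}/\delta\le N^{1/100}$. $\square$

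**LEMMA 3.4.** *The distribution of the transcript under $\mathbb P_\theta$ has a density $\Lambda_\theta$ with respect to its distribution under $\mathbb P_0$. On regular transcripts with $\|J_\theta^{-1}\|\le N^{1/100}$ we have $\Lambda_\theta\ge1-o(1)$.*

*Proof.* We drop the subscript from $\Sigma_\theta$ and $J_\theta$. For a surjective affine map $f$, let $\Delta(f(v))\,dv$ be the measure on $\{f=0\}$ defined by the Dirac delta. It is the limit obtained on replacing $\Delta$ by the normalized indicator of a shrinking ball.

At any stage of the algorithm, with current matrices $P$ and $Q$, and for a fixed vector $u$, regard $(I-PP^{\mathrm H})Mu$ as a vector in the orthogonal complement of $P$. Let $\varphi(u)$ be its density at zero under $\mathbb P_0$, conditional on the transcript so far. Let $\ell(u)$ be the ratio of $\varphi(u)$ to its initial value. We claim that under $\mathbb P_\theta$ the joint distribution of the transcript $\mathcal T$ and $v$ is
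$$\mathbb P_0(d\mathcal T)\;\pi^{-N}e^{-\|v\|^2}\,\ell(u)\,\Delta(P^{\mathrm H}Mu)\,dv,\qquad u=\Sigma^{1/2}v.\tag{3.6}$$

The proof is by induction on the products. Given $v$ and the past, Bayes' rule shows that the distribution of $w_j$ is its $\mathbb P_0$-distribution multiplied by $\varphi_{\rm new}/\varphi_{\rm old}$. This preserves (3.6).

For a product with $M^{\mathrm H}$, the row $p_j^{\mathrm H}M$ is conditionally independent of the remaining rows, so $\varphi_{\rm old}/\varphi_{\rm new}$ is the density of $p_j^{\mathrm H}Mu$ at zero. The distribution of $g_j$ is therefore its $\mathbb P_0$-distribution multiplied by
$$\Delta\big((g_j+b_j)^{\mathrm H}\Sigma^{1/2}v\big)\,\varphi_{\rm new}/\varphi_{\rm old}.$$
To recover (3.6) we must transfer this delta from the integral over $g_j$ to the integral over $v$. On the open set where both partial derivatives of its argument are nonzero, the two measures agree, since on continuous functions of compact support they are limits of the same approximations. Each partial derivative vanishes only on an affine subspace of codimension at least $\operatorname{rank}\Sigma-2k>1$, so the excluded set is null for both measures. This proves (3.6), and $\Lambda_\theta$ is obtained by integrating out $v$.

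To evaluate the integral, put $x=Q^{\mathrm H}u$, $t=\|u\|^2/N$, and $t'=t-\|x\|^2/N$. At the end of the algorithm, $(I-PP^{\mathrm H})Mu$ has conditional mean $(I-PP^{\mathrm H})Wx$ and covariance $t'I$ in dimension $N-s-k$. As $P^{\mathrm H}Wx=B^{\mathrm H}u$ by (3.2),
$$\ell(u)=(\pi t')^k\,(t/t')^{N-s}\exp\left(\frac{\|B^{\mathrm H}u\|^2-\|Wx\|^2}{t'}\right).\tag{3.7}$$

Let $H=G^{\mathrm H}\Sigma G=I+O(\eta)$, and write $v=\zeta+\Sigma^{1/2}Gy$ with $\zeta$ orthogonal to the columns of $\Sigma^{1/2}G$. The constraint $(G+B)^{\mathrm H}u=0$ becomes
$$y=-J^{-1}B^{\mathrm H}\Sigma^{1/2}\zeta,$$
and it implies that $B^{\mathrm H}u=-Hy$. Integrating over $y$ gives
$$\Lambda_\theta=\frac{\det H}{|\det J|^2}\;\mathbb E_\zeta\left[\pi^{-k}e^{-y^{\mathrm H}Hy}\,\ell(u)\right],\tag{3.8}$$
where $\zeta$ is standard Gaussian in its subspace. The matrix $J$ is within $4\eta$ of a unit lower triangular matrix, so $\det J=1+O(k\eta\|J^{-1}\|)$. Hence the factor in front is $1+o(1)$.

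With probability $1-o(1)$, the vectors $B^{\mathrm H}\Sigma^{1/2}\zeta$ and $Q^{\mathrm H}\Sigma^{1/2}\zeta$, whose mean square norms are at most $2k$, have norms at most $N^{1/100}$, and $\|\Sigma^{1/2}\zeta\|^2/N=1+O(\eta)$. Then $\|x\|$ and $\|y\|$ are $O(N^{1/50})$, while $t$ and $t'$ are $1+O(\eta)$. Equation (3.7) now gives
$$\log(\pi^{-k}\ell(u))=(1-\delta)\|x\|^2+\|Hy\|^2-\|Wx\|^2+o(1)=y^{\mathrm H}Hy+o(1).$$
Thus the nonnegative integrand in (3.8) is $1+o(1)$ with probability $1-o(1)$. $\square$

By Lemmas 3.3 and 3.4, the density $L^{-1}\sum_\theta\Lambda_\theta$ is at least $0.98$ on regular transcripts. Integrating it over the regular transcripts in $\mathcal E$ proves Theorem 3.2.

## 4. The cost of finding the nearest eigenvalue.

We now build a matrix from $M$. Under $\mathbb P_0$ it will have a disk free of eigenvalues, and under $\mathbb P_\theta$ an eigenvalue will appear just inside that disk. Both properties must survive perturbations of norm $\epsilon$, so we need resolvent bounds of the correct order.

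Partition $M=(M_1\;\;M_2)$, where $M_1$ has $m$ columns, and set
$$\Psi=I-M_2M_2^\dagger,\qquad\Gamma=\delta^{-1/2}\Psi M_1.$$
Under $\mathbb P_\theta$ let $a=E^{\mathrm H}u/\|E^{\mathrm H}u\|$, which lies in the range of $\Pi_\theta$. The following estimates are proved in the appendix.

**LEMMA 4.1.** *Under each of $\mathbb P_0,\dots,\mathbb P_L$ the following statements hold with probability $1-o(1)$. The matrix $M_2$ has full column rank, and*
$$\|M\|\le3,\qquad\|M_2^\dagger\|\le C/\delta,\qquad\|M_2^\dagger M_1\|\le C/\sqrt\delta,\qquad\|\Gamma\|\le4.\tag{4.1}$$
*Under $\mathbb P_0$, we have $\|\Gamma x\|\ge\|x\|/4$ for every $\theta$ and every $x$ in the range of $\Pi_\theta$. Under $\mathbb P_\theta$, we have $\Gamma a=0$, and $\|\Gamma x\|\ge\|x\|/4$ for every $x\perp a$ in the range of $\Pi_\theta$.*

We assume these conclusions in the next two lemmas. The first step is to attach the $\theta$th subspace to the point $\omega_\theta=e^{2\pi i\theta/L}$. Define
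$$D(z)=\sum_{j=0}^{2L-2}z^jD_j=\sum_{\theta=1}^L\phi_\theta(z)\Pi_\theta,\qquad\phi_\theta(z)=\bigg(\frac1L\sum_{j=0}^{L-1}(z/\omega_\theta)^j\bigg)^2.$$
The polynomial $\phi_\theta$ is one at $\omega_\theta$ and has double zeros at the other $L$th roots of unity. By the discrete Parseval identity,
$$\|D(z)\|\le\sum_\theta|\phi_\theta(z)|=\frac1L\sum_{j=0}^{L-1}|z|^{2j}\le\max(1,|z|)^{2L}.\tag{4.2}$$
Our eigenproblem will be a linearization of
$$S(z)=I-D(z)+\Gamma^{\mathrm H}\Gamma.$$

**LEMMA 4.2.** *Let $c_0=10^{-3}$. In all cases $\|S(0)^{-1}\|\le2$. Under $\mathbb P_0$, $\|S(z)^{-1}\|\le C$ for $|z|\le1+c_0/L$. Under $\mathbb P_\theta$, there is a circle $\mathcal O$ centered at $\omega_\theta$, of radius at most $c_0/(2L)$, on which $\|S(z)^{-1}\|\le C$ and inside which $\det S$ has exactly one zero, counting multiplicity.*

*Proof.* The first assertion follows from $\|D(0)\|\le1/L$. Under $\mathbb P_0$, write $x=x'+x''$ with $x'=\Pi_\theta x$. Then $\|x'\|/4\le\|\Gamma x\|+4\|x''\|$, whence
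$$\|x'\|^2\le272\,(\|\Gamma x\|^2+\|x''\|^2).\tag{4.3}$$
Thus $\|\Pi_\theta x\|^2\le\frac{272}{273}(\|x\|^2+\|\Gamma x\|^2)$ for every $\theta$. For $|z|\le1+c_0/L$, (4.2) gives
$$\operatorname{Re}x^{\mathrm H}S(z)x\ge\left(1-\tfrac{272}{273}e^{2c_0}\right)\|x\|^2\ge10^{-3}\|x\|^2.$$

Under $\mathbb P_\theta$, inequality (4.3) holds for $x\perp a$. Hence the Hermitian matrix $S(\omega_\theta)=I-\Pi_\theta+\Gamma^{\mathrm H}\Gamma$ annihilates $a$, and its other eigenvalues are at least $1/273$. Put $z=\omega_\theta(1+t/(L-1))$. By (4.2), $D$ is bounded by an absolute constant for $|t|\le2$, and so for $|t|\le1$
$$S(z)=S(\omega_\theta)-t\Pi_\theta+O(|t|^2).$$
The matrix $S(\omega_\theta)-t\Pi_\theta$ is block diagonal with respect to $a$ and $a^\perp$. One block is $-t$, and the singular values of the other are at least $1/273-|t|$. The assertions follow from Rouché's theorem for matrix functions on the circle $|t|=c_1$, where $c_1\le c_0/4$ is a sufficiently small absolute constant. $\square$

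Products with $\Gamma$ are not available at unit cost, so the second step is to realize $S$ as a Schur complement. For $0<\rho\le1/4$, let $F(\lambda)=F_0-\lambda F_1$ be the matrix of the following square system in the unknowns $x,w,y,\xi_0,\dots,\xi_{2L-2}$:
$$\begin{aligned}x+M_1^{\mathrm H}y-\sqrt\rho\,\textstyle\sum_jD_j\xi_j&=f_1,\\M_2^{\mathrm H}y&=f_2,\\M_1x+M_2w-\delta y&=f_3,\\\rho\xi_0-\sqrt\rho\,x&=e_0,\\\rho\xi_j-\lambda\xi_{j-1}&=e_j\qquad(1\le j\le2L-2).\end{aligned}\tag{4.4}$$
By (4.2) and Parseval's identity, $\sum_jD_jD_j^{\mathrm H}\preceq I$. Hence $\|F_0\|\le C$ and $\|F_1\|=1$. A product with $F_0$ or $F_0^{\mathrm H}$ takes one product with $M$ and one with $M^{\mathrm H}$.

**LEMMA 4.3.** *The polynomial $\det F(\rho z)$ is a nonzero constant multiple of $\det S(z)$. If $|z|\le1+1/L$ and $S(z)$ is nonsingular, then*
$$\|F(\rho z)^{-1}\|\le C\,\frac{1+\|S(z)^{-1}\|}{\mu},\qquad\mu=\min(\delta,\rho/L).$$
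*For $z=0$ the number $\mu$ may be replaced by $\min(\delta,\rho)$.*

*Proof.* Let the right-hand side of (4.4) have norm one. The last four lines give
$$\begin{aligned}y&=\delta^{-1/2}\Gamma x-\delta^{-1}\Psi f_3+M_2^{\dagger\mathrm H}f_2,\\w&=M_2^\dagger(f_3-M_1x+\delta M_2^{\dagger\mathrm H}f_2),\\\xi_j&=\rho^{-1/2}z^jx+\rho^{-1}\textstyle\sum_{i\le j}z^{j-i}e_i.\end{aligned}$$
Since $|z|^j\le C$, it follows from (4.1) that
$$\|y\|+\|w\|+\|(\xi_j)_j\|\le C(\mu^{-1/2}\|x\|+\mu^{-1}).\tag{4.5}$$
With $D^{(i)}=\sum_{j\ge i}z^{j-i}D_j$, the first line of (4.4) becomes
$$S(z)x=f_1+\delta^{-1/2}\Gamma^{\mathrm H}f_3-(M_2^\dagger M_1)^{\mathrm H}f_2+\rho^{-1/2}\sum_iD^{(i)}e_i.\tag{4.6}$$
The eliminated blocks have nonzero determinants independent of $z$, which proves the first assertion.

To bound the last term in (4.6), note that
$$\sum_i\zeta^iD^{(i)}=\frac{\zeta D(\zeta)-zD(z)}{\zeta-z}.$$
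For $|\zeta|=1$, (4.2) and Cauchy's estimate for the derivative bound this matrix by $C\min(L,|\zeta-z|^{-1})$. Integrating the square over the unit circle gives $\|\sum_iD^{(i)}D^{(i)\mathrm H}\|\le CL$. The right-hand side of (4.6) therefore has norm at most $C\mu^{-1/2}$, and (4.5) completes the estimate.

If $z=0$, then $D^{(i)}=D_i$ and $\|(\xi_j)_j\|\le\rho^{-1/2}\|x\|+\rho^{-1}$, so the factors of $L$ disappear. $\square$

The last step is to pass from the pencil $F$, whose coefficient $F_1$ is singular, to an ordinary matrix of bounded norm. We add $\lambda^hI$, which is negligible in a small disk, and take a companion matrix. This is the place where we use the fact that the wanted eigenvalues are interior ones.

**THEOREM 4.4.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$0<\epsilon\le\gamma\le cR,\qquad\epsilon\le\sigma\le cR,\qquad R\le c,\qquad n\ge\epsilon^{-C}.$$
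*Then every algorithm that solves (1.2) for all complex $A$ of order $n$ with $\|A\|\le1$ and $\sigma_{\min}(A)\ge\sigma$ has cost at least*
$$c\,\frac{R\log n}{\gamma\sigma}.$$
*In particular, for these $\epsilon,\gamma,R,n$, the least cost of solving (1.2) for all $A$ with $\|A\|\le1$ is of exact order $R\log n/(\gamma\epsilon)$.*

*Proof.* For an integer $h\ge2$, let $A_0$ be the companion matrix of $F(\lambda)+\lambda^hI$, so that
$$A_0(v_0,\dots,v_{h-1})=(v_1,\dots,v_{h-1},\,F_1v_1-F_0v_0).$$
When $\|M\|\le3$ we have $\|A_0\|\le\beta$, where $\beta\ge1$ is an absolute constant.

Let $|\lambda|\le1/2$, and consider $(A_0-\lambda I)(v_j)_j=f$. The first $h-1$ block equations give $v_j=\lambda^jv_0+r_j$ with $\|(r_j)_j\|\le2\|f\|$. The last then gives $\|(F(\lambda)+\lambda^hI)v_0\|\le C\|f\|$. Hence
$$\|(A_0-\lambda I)^{-1}\|\le C\left(1+\|(F(\lambda)+\lambda^hI)^{-1}\|\right).\tag{4.7}$$

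For a small absolute constant $c_2$, choose
$$L=\lfloor c_2R/\gamma\rfloor,\qquad1/\delta=\lfloor c_2/\sigma\rfloor,\qquad\rho=\frac{\beta R}{1+c_0/(2L)}.$$
The constant $c$ of the theorem is chosen after $c_2$. We then have $L\ge2$, $1/\delta\ge8$, $\rho\le1/4$, and
$$\mu\ge\frac{\min(\gamma,\sigma)}{2c_2},\qquad\min(\delta,\rho)\ge\frac{\sigma}{c_2},\qquad\frac\rho\beta\left(1+\frac{c_0}L\right)\ge R+3\gamma.\tag{4.8}$$
Take $h=\lceil C\log(1/\epsilon)\rceil$, so large that $2^{-h}\|F(\rho z)^{-1}\|\le1/2$ at all the points $z$ where Lemma 4.2 bounds $S(z)^{-1}$. Let $N$ be the least multiple of $1/\delta$ that is at least $\sqrt n$. Since $L/\delta\le\epsilon^{-2}$ and $A_0$ has order at most $2hLN$, the hypothesis on $n$ ensures that (3.1) holds and that this order is at most $n$. Set
$$A=\operatorname{diag}(\beta^{-1}A_0,\,I),$$
with the identity filling out the order to $n$.

Assume the conclusions of Lemma 4.1. The constants in Lemmas 4.2 and 4.3 and in (4.7) do not depend on $c_2$. By (4.8), we can therefore choose $c_2$ so that $\|A\|\le1$, $\sigma_{\min}(A)\ge\sigma$, and the following statements hold.

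Under $\mathbb P_0$, we have $\sigma_{\min}(A-\lambda I)>\epsilon$ for $|\lambda|\le R+3\gamma$. No admissible $\tilde A$ has an eigenvalue in this disk. An acceptable answer is thus *none* or a number of modulus greater than $R+2\gamma$.

Under $\mathbb P_\theta$, we have $\sigma_{\min}(A-\lambda I)>\epsilon$ on the circle $(\rho/\beta)\mathcal O$, which lies in $|\lambda|\le R$. For $0\le t\le1$, the matrices $F(\lambda)+t\lambda^hI$ are nonsingular on $\rho\mathcal O$. By the argument principle, $A$ has exactly one eigenvalue inside $(\rho/\beta)\mathcal O$. Applying the same principle to $A+t(\tilde A-A)$ shows that every admissible $\tilde A$ has one too. An acceptable answer is thus a number of modulus at most $R+2\gamma$.

Now suppose an algorithm of cost $k$ solves (1.2). Run it on $A$, stopping it if it asks for more than $k$ products. This takes at most $k$ products with each of $M$ and $M^{\mathrm H}$. Let $\mathcal E$ be the event that the answer is *none* or has modulus greater than $R+2\gamma$. Then
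$$\mathbb P_0(\mathcal E)\ge\tfrac23-o(1),\qquad\bar{\mathbb P}(\mathcal E)\le\tfrac13+o(1).$$
By Theorem 3.2, $k>cL\delta^{-1}\log N$, which gives the stated bound. The last assertion follows on taking $\sigma=\epsilon$ and using Theorem 2.1. $\square$

## 5. Discussion.

For $\gamma=\epsilon$, and under the hypotheses of Theorem 4.4, the two bounds say that the nearest eigenvalue costs
$$\frac R\sigma\cdot\frac{\log n}{\epsilon}$$
products, up to the factor $\log(2\sigma/\epsilon)$. For a normal matrix, the distance from the shift to the spectrum equals the inferior singular value. The ratio $R/\sigma$ measures how far this equality is allowed to fail, and in the worst case every algorithm pays for it in full. We do not know whether the extra logarithm is needed when $\sigma\gg\epsilon$.

An approximate eigenvector adds little to the cost. If $z$ is acceptable, then $\sigma_{\min}(A-zI)\le\epsilon+\gamma$. Following [13], we can take an approximate inferior singular vector of $A-zI$. A further $O(\gamma^{-1}\log n)$ GKL steps give, with probability $0.99$, a residual of at most $\epsilon+2\gamma$.

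The lower bound does not depend on the hidden eigenvalue being ill conditioned. That eigenvalue is simple, and integrating the resolvent around $(\rho/\beta)\mathcal O$ bounds its condition number by $C\gamma/\min(\gamma,\sigma)$. This is an absolute constant in the most expensive case $\gamma=\sigma=\epsilon$.

The bound also differs in kind from those derived from polynomial degree [5, 6]. Under $\mathbb P_\theta$ the matrix $F(\rho\omega_\theta)$ is singular, so $\sigma_{\min}(A-\beta^{-1}\rho\omega_\theta I)\le\rho^h\le\epsilon/2$. The two distributions can therefore be told apart by $L$ independent bidiagonalizations, each of length only $O(\epsilon^{-1}\log n)$. For $\sigma=\epsilon$, the theorem shows that no sharing of work among them saves more than a constant factor.

Finally, these are worst-case results for very large matrices. The exponent $C$ in $n\ge\epsilon^{-C}$ is large, and we have not tried to reduce it. The model excludes preconditioners built from the entries of $A$, and method (2.2) is designed only to economize on products. Keeping the GKL vectors, as proposed in [13], may well be valuable on particular problems. A proof that it reduces the order of the cost, however, will need assumptions on $A$ beyond a bound on its norm.

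## 6. Appendix: Random reflectors and Gaussian matrices.

*Proof of Lemma 3.1.* Let $Z_\theta=U_\theta\operatorname{diag}(I_{m/2},-I_{m/2})U_\theta^{\mathrm H}$, where the $U_\theta$ are independent Haar unitary matrices. For unit vectors $x$ and $y$, unitary invariance gives
$$\mathbb E|x^{\mathrm H}Z_\theta y|^2=\frac{m-|x^{\mathrm H}y|^2}{m^2-1}\le\frac2m.$$
For $1\le r\le m/L$ and $m\times r$ matrices $V,V'$ of norm at most one, put
$$\psi(V,V')=\Big(\sum_\theta\|V^{\mathrm H}Z_\theta V'\|_{\mathrm F}^2\Big)^{1/2}.$$
Then $\mathbb E\psi^2\le2Lr^2/m\le2r$. As a function of $(U_\theta)$, $\psi$ is 2-Lipschitz in the metric $(\sum_\theta\|U_\theta-U'_\theta\|_{\mathrm F}^2)^{1/2}$. By [12, Corollary 17], such a function exceeds its mean by $t$ with probability at most $e^{-cmt^2}$, whatever the number of factors.

The unit ball of $m\times r$ matrices has a $\frac14$-net of at most $9^{2mr}$ points. Since $\psi$ is a seminorm in each argument, its supremum is at most twice its maximum over pairs of net points. Take $t=C\sqrt r$ and sum the failure probabilities over all pairs and all $r$. For large $C$ the sum is less than one. Hence there is a choice of the $Z_\theta$ for which $\psi^2\le Cr$ for all $r$, $V$, and $V'$. Padding with zero columns, we conclude that orthogonal projectors $P,P'$ of rank at most $m/L$ satisfy
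$$\sum_\theta\operatorname{tr}(PZ_\theta P'Z_\theta)\le C(\operatorname{rank}P+\operatorname{rank}P').\tag{6.1}$$

Now write
$$X^{\mathrm H}X=\int_0^{\|X\|^2}P_t\,dt,\qquad YY^{\mathrm H}=\int_0^{\|Y\|^2}P'_t\,dt,$$
where $P_t$ and $P'_t$ are the spectral projectors for the eigenvalues exceeding $t$. Their ranks integrate to $\|X\|_{\mathrm F}^2$ and $\|Y\|_{\mathrm F}^2$. Since $\|XZ_\theta Y\|_{\mathrm F}^2=\operatorname{tr}(X^{\mathrm H}XZ_\theta YY^{\mathrm H}Z_\theta)$, the lemma follows by integrating (6.1) in both variables. $\square$

For the second lemma we need three standard facts about a standard Gaussian $p\times q$ matrix $\Omega$.

1. If $p\ge q$, then with probability at least $1-1/p$ all singular values of $\Omega$ lie within $\sqrt q+C\sqrt{\log p}$ of $\sqrt p$. To see this, use the bidiagonal form of $\Omega$ [8], whose $i$th diagonal and off-diagonal entries are norms of standard Gaussian vectors of dimensions $p-i+1$ and $q-i$. Concentration of these norms gives the upper bound, and Gerschgorin's theorem applied to the Hermitian part gives the lower bound.
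2. If $p\ge q$ and $e$ is a fixed unit vector, then $\|e^{\mathrm H}\Omega^\dagger\|^{-1}$ is distributed as the norm of a standard Gaussian vector of dimension $p-q+1$. For a coordinate vector $e$, it is the distance from one column to the span of the others.
3. For fixed $X$, we have $\|X\Omega\|\le C(\|X\|_{\mathrm F}+\sqrt q\,\|X\|)$ with probability at least $1-e^{-q}$. This follows from Gaussian concentration and a net on the unit sphere of $\mathbf C^q$.

*Proof of Lemma 4.1.* All the estimates below hold with probability $1-o(1)$. Under $\mathbb P_0$ the matrix $M_2$ is $(N-s)\times(N-4s)$. The first two facts give
$$\|M\|\le3,\qquad\|M_2^\dagger\|\le1/\delta,\qquad\|e^{\mathrm H}M_2^\dagger\|^2\le1/\delta,\qquad\|M_2^\dagger\|_{\mathrm F}^2\le N/\delta.\tag{6.2}$$
Here $e$ is any one fixed unit vector. The third inequality fails with probability at most $\exp(-cs)$, and the fourth follows by applying it to all coordinate vectors. Since $M_1$ is independent of $M_2$, the third fact gives $\|M_2^\dagger M_1\|\le C/\sqrt\delta$.

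Given $M_2$, and in an orthonormal basis for the range of $\Psi$, the matrix $\sqrt s\,\Gamma$ is standard Gaussian of size $3s\times4s$. Its restriction to the range of $\Pi_\theta$ is standard Gaussian of size $3s\times2s$. As $\sqrt3+2<4$, $\sqrt3-\sqrt2>1/4$, and $L/s=o(1)$, the first fact gives the bounds on $\Gamma$.

Under $\mathbb P_\theta$ we have $\|M\|\le\|M'\|\le3$. Partition $u=(u_1,u_2)$ conformally with $M$ and condition on it. The number $\alpha=\|u_1\|/\|u\|$ satisfies $\alpha^2=(4+o(1))\delta$. With $e=u_2/\|u_2\|$, the matrix $M_2$ is distributed as $M_2''(I-(1-\alpha)ee^{\mathrm H})$, where $M_2''$ has the distribution of $M_2$ under $\mathbb P_0$. By (6.2), the pseudo-inverses of these two matrices differ by a matrix of rank one and norm at most $\alpha^{-1}\delta^{-1/2}\le1/\delta$. Hence
$$\|M_2^\dagger\|\le2/\delta,\qquad\|M_2^\dagger\|_{\mathrm F}\le2\sqrt{N/\delta}.$$
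The restriction of $M_1$ to $a^\perp$ has independent Gaussian entries of variance $1/N$ and is independent of $M_2$. On $a^\perp$, therefore, $M_2^\dagger M_1$ and $\Gamma$ obey the same estimates as before. Finally, $Mu=0$ gives $M_1a=-M_2u_2/\|u_1\|$, so that $\Gamma a=0$ and $\|M_2^\dagger M_1a\|\le1/\alpha\le\delta^{-1/2}$. $\square$
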